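\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\low}{\mathrm{low}}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hfill$\blacksquare$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Maximally Permissive Nonblocking Range Control of Discrete Event Systems Under Cyber Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervisor exposed to sensor and actuator attacks should keep the plant safe and able to finish its tasks, whatever the attacker does. For attacks described by regular attack languages, this goal has been approached through the small and large languages, which bound the closed-loop behavior from below and above. In this paper, we impose the requirements for each attacker separately: the closed-loop language must be nonblocking and must lie between given regular required and legal languages. We prove that deciding whether such a supervisor exists is EXPTIME-complete. Whenever one exists, we compute in exponential time a finite-state one that is maximally permissive, in the sense that no solution allows as much under every attacker and more under some attacker. Partial observation and insertions of unbounded length are allowed. We then prove that three formulations based on the two bounds are undecidable: whether a safe supervisor can have a marked string in its small language, whether a nonblocking supervisor can have a legal large language, and whether a safe nonblocking supervisor can have equal small and large languages.
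\end{abstract}

\section{Introduction}

When a supervisor and a plant communicate over a network, an attacker may falsify both the observations and the commands. The attacker can then do two kinds of harm. It can drive the plant into an illegal state, or it can keep the plant from ever completing its work. In supervisory control of discrete event systems (DES) \cite{RW}, the first is excluded by safety and the second by nonblocking. A synthesis method should ensure both and should restrict the plant no more than it must.

Safety under attacks has been studied extensively. Sensor attacks are treated in \cite{WTH} by an extension of observability. Joint sensor-actuator attacks are treated in \cite{WBSP} with transducers, and in \cite{MML} by a reduction to conventional supervisory control. In \cite{Su}, Su proves that one can decide whether there is a nonblocking supervisor against which no covert sensor attack inflicts damage. Nonblocking is required there of the closed loop without attacks.

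We work in the ALTER model of Zheng, Shu, and Lin \cite{ZSL}, in which the report of a transition may be replaced by any string of an attack language. The closed-loop language then depends on the attack. It is bounded above by the large language, which is used for safety in \cite{ZSL,ZSL2}. It is bounded below by the small language, which Wang, Shu, and Lin \cite{WSL} use to guarantee required tasks. They characterize the achievable small languages and propose the range problem, in which safety and task performance are required together. Lin, Wang, Chen, and Yin \cite{LWCY} obtain nonblocking by requiring the supervisor to be deterministic, which means that its small and large languages coincide. They characterize the languages that can be achieved in this way.

The conditions in \cite{WSL,LWCY} apply to a language that the designer has already chosen. They do not tell us how to find a supervisor that is safe and completes its tasks under all attacks. In this paper, we solve this synthesis problem and show that it cannot be solved in general through the two bounds.

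First, we state the range problem in terms of individual attackers. Under each attacker, the closed-loop language must contain a required language $K_r$, stay within a legal language $K_a$, and be nonblocking. Solvability of this problem is EXPTIME-complete (Theorem~\ref{th:exist}).

Second, and this is the main result, we prove that every solvable instance has a finite-state maximally permissive solution, and we compute one in exponential time (Theorem~\ref{th:max}). The attack languages can be any nonempty regular languages, and no relation between controllable and observable events is assumed.

Third, we prove that it is undecidable whether a safe supervisor can have even one marked string in its small language (Theorem~\ref{th:small}). This holds for a fixed plant in which all events are observable and only one is controllable. We also give a plant for which no finite-state safe supervisor has a maximal small language (Proposition~\ref{pr:mem}).

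Fourth, we prove that the nonblocking problem becomes undecidable if safety is measured by the large language, or if the supervisor must be deterministic (Theorem~\ref{th:large}). Thus the conservative approximations are undecidable, although the property that they approximate is decidable.

The proof of Theorem~\ref{th:exist} regards the supervisor, the plant, and the attacker as three players. After this reduction, its upper bound follows the automata-theoretic method used for three-player games by Chatterjee, Doyen, Nain, and Vardi \cite{CDNV}. That method returns some solution, which need not be maximal. Without attacks, Yin and Lafortune construct maximally permissive nonblocking supervisors \cite{YL1} and also treat a lower bound \cite{YL2}. Like them, we use locally maximal decisions. The difficulty is that such decisions may postpone progress forever, while an attacker with an infinite attack language may delay progress for any number of observations. We overcome it with a stack of commitments attached to nested state estimates. The rule for shortening the stack is inspired by Safra's determinization \cite{Safra}. Undecidability is familiar from decentralized control \cite{Tripakis,Thistle,Yin}, whereas our results concern a single supervisor.

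Section II describes the model, and Section III states the problem. Section IV decides solvability. Section V constructs a maximally permissive solution. Section VI proves the negative results, and Section VII concludes the paper.

\section{Discrete Event Systems and Attack Model}

We use the model of \cite{ZSL,WSL}.

\subsection{Discrete Event Systems}

The plant is a finite deterministic automaton
$$G=(Q,\Sigma,\delta,q_0,Q_m)$$
with generated language $L(G)$ and marked language $L_m(G)$. We write $\delta(q,\sigma)!$ if $\delta(q,\sigma)$ is defined, and abbreviate $\delta(q_0,s)$ to $\delta(s)$. The prefix closure of $K$ is $\overline K$. A closed language $K\subseteq L(G)$ is \emph{nonblocking} if $K=\overline{K\cap L_m(G)}$.

The sets of controllable, uncontrollable, and observable events are $\Sigma_c$, $\Sigma_{uc}$, and $\Sigma_o$. The natural projection is $P:\Sigma^*\to\Sigma_o^*$. We assume $\Sigma_o\neq\emptyset$, adding an event that never occurs if necessary.

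A \emph{supervisor} is a map $\cS:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq\cS(t)$ for all $t$. It is \emph{finite-state} if it is computed by a finite deterministic automaton with outputs on its states.

\subsection{Attacks on Observations}

Each transition $(q,\sigma,\delta(q,\sigma))$ has a nonempty regular set $A(q,\sigma)\subseteq\Sigma_o^*$ of possible reports. If the transition is attackable, this set is its attack language. Otherwise $A(q,\sigma)=\{P(\sigma)\}$. We write $A_\sigma$ when the set does not depend on $q$.

The set $A(q,\sigma)$ is given by a possibly nondeterministic automaton $F_{q,\sigma}$ with one initial state and no $\varepsilon$-transitions. The possible observations of a string are
$$\Phi^\pi(\varepsilon)=\{\varepsilon\},\qquad \Phi^\pi(s\sigma)=\Phi^\pi(s)\,A(\delta(s),\sigma).$$

\subsection{Attacks on Control Commands}

The attacker can add events of a set $\Sigma_c^a\subseteq\Sigma_c$ to any command and can remove them from it. We call the events in $\Sigma_p=\Sigma_c-\Sigma_c^a$ \emph{protected}.

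The \emph{small language} $L_r(\cS^a/G)$ and the \emph{large language} $L_a(\cS^a/G)$ are sublanguages of $L(G)$ containing $\varepsilon$. For $s\sigma\in L(G)$, their definitions in \cite{WSL} amount to
\begin{align*}
s\sigma\in L_r(\cS^a/G)&\Leftrightarrow s\in L_r(\cS^a/G)\wedge(\forall t\in\Phi^\pi(s))\ \sigma\in\cS(t)-\Sigma_c^a,\\
s\sigma\in L_a(\cS^a/G)&\Leftrightarrow s\in L_a(\cS^a/G)\wedge(\exists t\in\Phi^\pi(s))\ \sigma\in\cS(t)\cup\Sigma_c^a.
\end{align*}

\section{Problem Statement}

Nonblocking is a property of a single closed-loop language, so we first make individual attackers explicit.

\begin{definition}
An \emph{attacker} $\cA=(\alpha,\beta^-,\beta^+)$ assigns a report $\alpha(s\sigma)\in A(\delta(s),\sigma)$ to each $s\sigma\in L(G)$, and sets $\beta^-(s),\beta^+(s)\subseteq\Sigma_c^a$ to each $s\in L(G)$. The observation under $\cA$ is given by $P_\cA(\varepsilon)=\varepsilon$ and $P_\cA(s\sigma)=P_\cA(s)\alpha(s\sigma)$. The language $L(\cS_\cA/G)\subseteq L(G)$ contains $\varepsilon$, and it contains $s\sigma\in L(G)$ if and only if it contains $s$ and
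$$\sigma\in\bigl(\cS(P_\cA(s))-\beta^-(s)\bigr)\cup\beta^+(s).$$
\end{definition}

An attacker may use the whole history of the plant, and it need not be finite-state or covert. However, it cannot withdraw a report that it has delivered.

\begin{proposition}\label{pr:bounds}
For every supervisor $\cS$,
$$L_r(\cS^a/G)=\bigcap_\cA L(\cS_\cA/G),\qquad \bigcup_\cA L(\cS_\cA/G)\subseteq L_a(\cS^a/G).$$
\end{proposition}

\begin{pf}
Since $P_\cA(s)\in\Phi^\pi(s)$, induction on length gives $L_r(\cS^a/G)\subseteq L(\cS_\cA/G)\subseteq L_a(\cS^a/G)$.

Take a string of $L(G)-L_r(\cS^a/G)$, and let $s\sigma$ be its shortest prefix outside the small language. Then $\sigma\notin\cS(t)-\Sigma_c^a$ for some $t\in\Phi^\pi(s)$. An attacker with $P_\cA(s)=t$, $\beta^-(s)=\Sigma_c^a$, and $\beta^+(s)=\emptyset$ excludes $s\sigma$.
\end{pf}

The second inclusion can be strict, because the large language chooses the observations of different prefixes independently. An instance appears at the end of Section VI. Given a legal language $K_a$, we call $\cS$ \emph{safe} if $L(\cS_\cA/G)\subseteq K_a$ for every $\cA$. The condition $L_a(\cS^a/G)\subseteq K_a$ is sufficient for safety.

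The next two examples show why a new formulation is needed. In both, all events are observable and $\Sigma_c^a=\emptyset$.

\begin{example}
Let $L_m(G)=\{\mu,\nu_1,\nu_2\}\{a,b\}$, $L(G)=\overline{L_m(G)}$, and $\Sigma_c=\{a,b\}$. The illegal strings are $\nu_1b$ and $\nu_2a$. Only $\mu$ is attackable, with $A_\mu=\{\mu,\nu_1,\nu_2\}$.

A safe supervisor disables $b$ after observing $\nu_1$ and disables $a$ after observing $\nu_2$. Its small language contains $\mu$ but neither $\mu a$ nor $\mu b$, so it is blocking. Nevertheless, if nothing else is disabled, every attacker leaves $\mu a$ or $\mu b$ possible. The system always remains able to finish, by a route that depends on the attack.
\end{example}

\begin{example}
Let $L(G)=\overline{\{\mu r,\nu r\}^*\{\mu a,\nu a\}}$ and $\Sigma_c=\{a\}$. Strings ending in $\mu a$ are marked, and strings ending in $\nu a$ are illegal. Only $\mu$ is attackable, with $A_\mu=\{\mu,\nu\}$.

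The supervisor that enables $a$ just after a report $\mu$ is safe. If the attacker's choices are modeled as uncontrollable events, it also passes the conventional nonblocking test, since a truthful report is always possible. However, the attacker that always reports $\nu$ blocks every safe supervisor.
\end{example}

We therefore consider the following problem.

\medskip
\noindent\textbf{Nonblocking Range Control Problem under Cyber Attacks (NRCP-CA):}
Let $G$ be subject to the attacks of Section II. Let $K_r\subseteq K_a\subseteq L(G)$ be nonempty closed languages given by deterministic finite automata. Find a supervisor $\cS$ such that, for every attacker $\cA$, the language $L(\cS_\cA/G)$ is nonblocking and
$$K_r\subseteq L(\cS_\cA/G)\subseteq K_a.$$

By Proposition~\ref{pr:bounds}, the lower bound is exactly the requirement $K_r\subseteq L_r(\cS^a/G)$ of \cite{WSL}. The upper bound is weaker than $L_a(\cS^a/G)\subseteq K_a$. Theorem~\ref{th:large} shows that the problem would be undecidable with that stronger condition.

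\begin{definition}
A solution $\cS^*$ is \emph{maximally permissive} if every solution $\cS$ with $L(\cS^*_\cA/G)\subseteq L(\cS_\cA/G)$ for all $\cA$ satisfies $L(\cS^*_\cA/G)=L(\cS_\cA/G)$ for all $\cA$.
\end{definition}

The competing solution $\cS$ need not be finite-state.

\section{Existence of Solutions}

Replace $G$ by its product with complete automata for $K_r$ and $K_a$, with transitions inheriting their sets of reports. There are then sets $Q_r,Q_a\subseteq Q$ such that, for $s\in L(G)$,
$$s\in K_r\Leftrightarrow\delta(s)\in Q_r,\qquad s\in K_a\Leftrightarrow\delta(s)\in Q_a.$$
Let $V$ be the disjoint union of $Q$ and the state sets of all $F_{q,\sigma}$. Put $n=\max\{|V|,|\Sigma|,2\}$, which is polynomial in the size of the input.

\subsection{Policies}

We attach to each control decision a plan that tells the plant how to approach a marked state. The plan serves only as a certificate and is not enforced.

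A \emph{label} is a pair $\lambda=(\gamma,f)$ with $\gamma\subseteq\Sigma_p$ and $f:Q\to\Sigma$. Let $\Lambda$ be the set of labels. A \emph{policy} is a map $\rho:\Sigma_o^*\to\Lambda$. We write $\gamma_\rho(t)$ for the first component of $\rho(t)$ and define
$$\cS_\rho(t)=\gamma_\rho(t)\cup\Sigma_{uc}\cup\Sigma_c^a.$$

A \emph{configuration} is a pair $(v,t)\in V\times\Sigma_o^*$. A policy $\rho$ allows three kinds of moves.
\begin{enumerate}
\item A \emph{plant move} goes from $(q,t)$ to $(p,t)$, where $\sigma\in\cS_\rho(t)$, $\delta(q,\sigma)!$, and $p$ is the initial state of $F_{q,\sigma}$.
\item A \emph{report move} goes from $(p,t)$ to $(p',to)$, where $(p,o,p')$ is a transition of some $F_{q,\sigma}$.
\item A \emph{return move} goes from $(p,t)$ to $(\delta(q,\sigma),t)$, where $p$ is marked in $F_{q,\sigma}$.
\end{enumerate}
A plant move is \emph{guided} if $q\notin Q_m$ and $\sigma=f(q)$, where $\rho(t)=(\gamma,f)$. All report and return moves count as guided. A path is guided if all its moves are.

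\begin{definition}
A policy $\rho$ is \emph{valid from} $B\subseteq V$ if the following conditions hold, where reachability is from $B\times\{\varepsilon\}$. For every reachable $(q,t)$ with $q\in Q$ and $\rho(t)=(\gamma,f)$:
\begin{enumerate}
\item[(V1)] $q\in Q_a$;
\item[(V2)] if $\delta(q,\sigma)\in Q_r$, then $\sigma\in\gamma\cup\Sigma_{uc}$;
\item[(V3)] if $q\notin Q_m$, then $\delta(q,f(q))!$ and $f(q)\in\gamma\cup\Sigma_{uc}$;
\item[(V4)] no guided path from $(q,t)$ has infinitely many plant moves.
\end{enumerate}
In addition, for every $t\in\Sigma_o^*$:
\begin{enumerate}
\item[(V5)] each $\sigma\in\gamma_\rho(t)$ is defined at some $q\in Q$ for which $(q,t)$ is reachable.
\end{enumerate}
The set of policies valid from $B$ is denoted by $\cW(B)$.
\end{definition}

Condition (V4) permits a path to remain in one $F_{q,\sigma}$ forever. No attacker produces such a path, since each report is finite. Condition (V5) removes enablements that have no effect, and it will be needed for maximality.

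Let $\cl(B,\gamma)\subseteq V$ be the set reached from $B$ by zero or more plant and return moves under the decision $\gamma$. Let $\post(B,\gamma,o)$ be the set reached from $\cl(B,\gamma)$ by one report move with symbol $o$. Both operators are monotone in $B$ and $\gamma$.

Put $B_\varepsilon=B$ and $B_{to}=\post(B_t,\gamma_\rho(t),o)$. Then $(v,t)$ is reachable exactly when $v\in\cl(B_t,\gamma_\rho(t))$. For the residual policy $\rho^t(u)=\rho(tu)$, it follows that
\begin{equation}\label{eq:res}
\rho\in\cW(B)\ \Rightarrow\ \rho^t\in\cW(B_t).
\end{equation}

For a supervisor $\cS$, the protected events that can actually occur at observation $t$ form the set
$$\gamma_\cS(t)=\{\sigma\in\Sigma_p:(\exists\cA)(\exists s)\ s\sigma\in L(\cS_\cA/G)\wedge P_\cA(s)=t\}.$$
Note that $\gamma_\cS(t)\subseteq\cS(t)\cap\Sigma_p$.

\begin{lemma}\label{le:policy}
(a) If $\rho\in\cW(\{q_0\})$, then $\cS=\cS_\rho$ solves NRCP-CA and $\gamma_\cS=\gamma_\rho$.

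(b) If $\cS$ solves NRCP-CA, then $\gamma_\cS=\gamma_\rho$ for some $\rho\in\cW(\{q_0\})$.
\end{lemma}

\begin{pf}
Suppose that $\gamma_\cS(t)\subseteq\gamma_\rho(t)\subseteq\cS(t)$ for all $t$, as will be the case in both parts. Then, for $q\in Q$,
\begin{equation}\label{eq:reach}
(q,t)\text{ is reachable from }(q_0,\varepsilon)\ \Leftrightarrow\ (\exists\cA)(\exists s\in L(\cS_\cA/G))\ (q,t)=(\delta(s),P_\cA(s)).
\end{equation}
Indeed, a path to $(q,t)$ splits into segments. Each consists of a plant move, report moves spelling a possible report, and a return move. The attacker that delivers these reports and always adds $\Sigma_c^a$ realizes the path. Conversely, each event of a closed-loop string lies in $\gamma_\cS(t')\cup\Sigma_{uc}\cup\Sigma_c^a$, where $t'$ is the observation preceding it. Hence the string gives a path.

(a) Fix $\cA$. By \eqref{eq:reach} and (V1), $L(\cS_\cA/G)\subseteq K_a$. No attacker can remove an event of $\gamma_\rho(t)\cup\Sigma_{uc}$, so (V2) and induction on length give $K_r\subseteq L(\cS_\cA/G)$.

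Starting from any closed-loop string, append the event prescribed by the plan for as long as the current state is unmarked. By (V3), the string stays in $L(\cS_\cA/G)$. The process traces a guided path, so by (V4) it stops, necessarily at a marked state. Thus the language is nonblocking. Finally, (V5) and \eqref{eq:reach} give $\gamma_\rho(t)\subseteq\gamma_\cS(t)$.

(b) Set $\gamma_\rho=\gamma_\cS$. Conditions (V1) and (V5) follow from \eqref{eq:reach}. For (V2), take $\cA$ and $s$ as in \eqref{eq:reach}. If $\delta(q,\sigma)\in Q_r$, then $s\sigma\in K_r\subseteq L_r(\cS^a/G)$. Hence $\sigma\notin\Sigma_c^a$ and $s\sigma\in L(\cS_\cA/G)$, so $\sigma\in\gamma_\cS(t)\cup\Sigma_{uc}$.

It remains to define the plans. Let $X\subseteq Q\times\Sigma_o^*$ be the least set that contains $Q_m\times\Sigma_o^*$ and that contains $(q,t)$ whenever
\begin{equation}\label{eq:attr}
(\exists\sigma\in\gamma_\cS(t)\cup\Sigma_{uc})\ \bigl[\delta(q,\sigma)!\wedge(\forall u\in A(q,\sigma))\ (\delta(q,\sigma),tu)\in X\bigr].
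\end{equation}
The rank of an element is the ordinal stage at which it enters this inductive construction.

Suppose that a reachable $(q,t)$ lies outside $X$, and take $\cA$ and $s$ as in \eqref{eq:reach}. Modify $\cA$ as follows. At $s$ and all its extensions, let $\beta^-=\Sigma_c^a$ and $\beta^+=\emptyset$. On proper extensions of $s$, in order of length, choose a report that keeps the configuration outside $X$ whenever there is one.

The string $s$ is still generated. Every later event belongs to $\gamma_\cS(t')\cup\Sigma_{uc}$ at the current observation $t'$. Since \eqref{eq:attr} fails outside $X$, a suitable report always exists. Therefore no generated extension of $s$ is marked, which contradicts nonblocking.

Hence every reachable $(q,t)$ lies in $X$. For $(q,t)\in X$ with $q\notin Q_m$, let the plan at $t$ choose an event by which $(q,t)$ entered $X$. Define the plan arbitrarily elsewhere. Then (V3) holds. The rank strictly decreases between successive visits of a guided path to $Q\times\Sigma_o^*$, which gives (V4).
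\end{pf}

\subsection{Deciding Solvability}

We use two standard results.
\begin{enumerate}
\item A nondeterministic B\"uchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. It can be constructed in time polynomial in this bound and the alphabet size \cite{Safra,Piterman}.
\item A parity game with $N$ positions and $k$ priorities can be solved in time $N^{O(k)}$. The solution gives each player one positional strategy that wins from all of that player's winning positions \cite{Zielonka}.
\end{enumerate}

A \emph{branch} of $\rho$ is an infinite word $(\rho(\varepsilon),o_1)(\rho(o_1),o_2)(\rho(o_1o_2),o_3)\cdots$ over $\Lambda\times\Sigma_o$.

\begin{lemma}\label{le:aut}
One can construct, in time $2^{O(n\log n)}$, a deterministic parity automaton $D$ with $O(n)$ priorities and with a state $d_B$ for each $B\subseteq V$, such that $\rho\in\cW(B)$ if and only if $D$ accepts every branch of $\rho$ from $d_B$.
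\end{lemma}

\begin{pf}
We first build a B\"uchi automaton that detects violations of (V1)--(V4). Its states are $V\times\{0,1,2\}$ and a sink $\top$. Its initial states are $B\times\{0\}$. Its accepting states are $\top$ and $V\times\{2\}$.

On reading $((\gamma,f),o)$ in state $(v,i)$, the automaton guesses finitely many plant and return moves from $v$, followed by a report move with symbol $o$ to some $v'$. If $i\neq0$, it is in \emph{guided mode}, in which only guided moves are allowed. If $i=0$, it may enter that mode at any point, and it never leaves it. The next state is $(v',0)$ outside guided mode, $(v',2)$ if a plant move was made in guided mode during this step, and $(v',1)$ otherwise.

The automaton may instead go to $\top$ if $\cl(\{v\},\gamma)$ contains a state that violates one of (V1)--(V3), or a state on a cycle of guided plant and return moves. Every such cycle contains a plant move.

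A path that violates (V4) either has infinitely many report moves, and so follows a branch, or eventually stays at one observation and contains such a cycle. Hence some branch of $\rho$ is accepted exactly when one of (V1)--(V4) fails.

Determinize and complement this automaton. Take its product with the deterministic automaton that keeps track of $B_t$ and rejects when (V5) fails. Let $D$ be the disjoint union of the results over all $B$. The bound follows from $|\Lambda|\le2^nn^n$.
\end{pf}

We write $d\cdot(\lambda,o)$ for the transitions of $D$.

\begin{theorem}\label{th:exist}
Deciding whether NRCP-CA is solvable is EXPTIME-complete. It is EXPTIME-hard even if all events are observable, $\Sigma_c^a=\emptyset$, $K_r=\{\varepsilon\}$, and every report is a single event.
\end{theorem}

\begin{pf}
(UPPER BOUND) Consider the following parity game. At a state $d$ of $D$, the supervisor chooses $\lambda\in\Lambda$. The opponent then chooses $o\in\Sigma_o$, and play continues at $d\cdot(\lambda,o)$. The priorities are those of $D$. Strategies of the supervisor from $d_B$ correspond to policies. By Lemma~\ref{le:aut}, the winning ones correspond to $\cW(B)$. By Lemma~\ref{le:policy}, NRCP-CA is solvable exactly when $d_{\{q_0\}}$ is winning. This can be decided in time $2^{O(n^2\log n)}$.

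(LOWER BOUND) A safety game with imperfect information has finite sets of locations and actions, a safe initial location, a nonempty set of successors for each location and action, an observation $\mathrm{obs}(x)$ for each location $x$, and a set of unsafe locations. A player chooses actions on the basis of past actions and observations, and an opponent chooses successors. Deciding whether the player can avoid the unsafe locations is EXPTIME-complete \cite{Reif,BD}.

Build a plant with an unmarked state $x$ for each location and a marked state $(x,a)$ for each location and action. The controllable event $a$ leads from $x$ to $(x,a)$. For each successor $x'$, an uncontrollable event $e_{x'}$ leads from $(x,a)$ to $x'$. Add the observation values as new events, and put $A_{e_{x'}}=\{e_{x'},\mathrm{obs}(x')\}$. Let $K_a$ consist of the strings that visit no unsafe location.

A winning strategy gives a solution: interpret the report $e_{x'}$ as $\mathrm{obs}(x')$, and enable only the chosen action. Conversely, run a solution against the attacker that always reports $\mathrm{obs}(x')$. By nonblocking, some action is enabled whenever a location is reached. Choosing the first enabled action in a fixed order is a strategy of the player, and it wins by safety.
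\end{pf}

\section{Maximally Permissive Solutions}

It is not enough to choose, at each observation, a maximal decision that keeps the problem solvable.

\begin{example}
Let $L(G)=\overline{\{er,uer\}^*\{ea,uea\}}$ and $\Sigma_c=\{u,a\}$. Only $u$ is unobservable, and there are no attacks. Strings ending in $a$ are marked, and those ending in $uea$ are illegal. In any one round, a solution may enable $u$, at the price of disabling $a$ in that round. Doing so in every round blocks the system.
\end{example}

The supervisor must therefore commit itself to some future enablements. If it declines an event because of a commitment and later abandons that commitment, it may lose maximality. We construct commitments that are always kept and that need only finite memory.

\subsection{Stacks of Commitments}

A \emph{frame} is a triple $\varphi=(B,d,\lambda)$, where $B\subseteq V$, $d$ is a state of $D$, and $\lambda\in\Lambda$. For a sequence $\tau$ of frames, let $|\tau|$ be its length. Let $B(\tau)$ and $\gamma(\tau)$ be the set and the decision in its last frame; both are $\emptyset$ if $\tau$ is empty. A \emph{stack} is a sequence of frames whose sets are nonempty and strictly increasing. Its length is at most $n$.

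We define successors $\tau\cdot o$ and parity games $\cG_0,\dots,\cG_n$ together, by induction on length. The empty stack is its own successor. Suppose that every stack of length at most $k$ has successors, which are stacks of no greater length.

The game $\cG_k$ is the game of Theorem~\ref{th:exist} with a lower bound on the decisions. At a position $(\tau,d)$ with $|\tau|\le k$, the supervisor chooses $\lambda=(\gamma,f)$ with $\gamma\supseteq\gamma(\tau)$. At the resulting position $(\tau,d,\lambda)$, the opponent chooses $o$. Play continues at $(\tau\cdot o,d\cdot(\lambda,o))$, and the priorities are those of $D$. Fix a positional strategy $\theta_k$ of the supervisor that is defined everywhere and wins from all winning positions.

Now let $\tau$ be a stack of length $k$, and let $\varphi=(B,d,\lambda)$ be any frame, with $\lambda=(\gamma,f)$. Put
$$\tau'=\tau\cdot o,\qquad B'=\post(B,\gamma,o),\qquad d'=d\cdot(\lambda,o),$$
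and define
\begin{equation}\label{eq:succ}
(\tau\varphi)\cdot o=
\begin{cases}
\tau'\,(B',d',\theta_k(\tau',d'))&\text{if }|\tau'|=k\text{ and }B(\tau')\subsetneq B',\\
\tau'&\text{otherwise.}
\end{cases}
\end{equation}
The result is a stack of length at most $k+1$, even if $\tau\varphi$ is not a stack. This completes the induction. We extend the successor operation to strings in the usual way.

In the first case of \eqref{eq:succ}, we say that $\varphi$ \emph{survives}. A frame survives only if all earlier frames do. Moreover,
\begin{equation}\label{eq:prefix}
\tau_1\text{ is a prefix of }\tau\varphi\ \Rightarrow\ \tau_1\cdot o\text{ is a prefix of }(\tau\varphi)\cdot o.
\end{equation}

\begin{definition}
A policy $\rho$ \emph{honors} a stack $\tau$ if $\gamma(\tau\cdot u)\subseteq\gamma_\rho(u)$ for all $u\in\Sigma_o^*$.

For $\varphi=(B,d,\lambda)$, let $\rho[\tau,\varphi]$ be the policy that chooses $\lambda$ at $(\tau,d)$ and follows $\theta_{|\tau|}$ from then on. The frame $\varphi$ is \emph{sound over} $\tau$ if $\rho[\tau,\varphi]$ belongs to $\cW(B)$ and honors $\tau$. A stack, possibly followed by one more frame, is \emph{sound} if each of its frames is sound over the stack preceding it.
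\end{definition}

\begin{lemma}\label{le:new}
Suppose that some policy in $\cW(B)$ honors the stack $\tau$. Then the solution of $\cG_{|\tau|}$ yields a frame
$$\new(\tau,B)=(B,d_B,(\gamma,f))$$
that is sound over $\tau$ and such that no $\rho\in\cW(B)$ honoring $\tau$ has $\gamma_\rho(\varepsilon)\supsetneq\gamma$.
\end{lemma}

\begin{pf}
By Lemma~\ref{le:aut}, the winning strategies from $(\tau,d_B)$ correspond exactly to the policies in $\cW(B)$ that honor $\tau$. Their first labels are the permitted $\lambda$ for which $(\tau,d_B,\lambda)$ is winning. Among these labels, choose by a fixed rule one whose $\gamma$ is maximal under inclusion. The strategy $\theta_{|\tau|}$ wins from the resulting position.
\end{pf}

\begin{lemma}\label{le:step}
Let $\tau\varphi$ be sound, with $\varphi=(B,d,(\gamma,f))$. Let $\rho=\rho[\tau,\varphi]$ and $o\in\Sigma_o$.
\begin{enumerate}
\item[(a)] If $\varphi$ survives and $(\tau\varphi)\cdot o=\tau'\varphi'$, then $\rho[\tau',\varphi']=\rho^o$.
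\item[(b)] The stack $(\tau\varphi)\cdot o$ is sound.
\item[(c)] The policy $\rho^o$ belongs to $\cW(\post(B,\gamma,o))$ and honors $(\tau\varphi)\cdot o$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) By \eqref{eq:succ}, both policies follow $\theta_{|\tau|}$ from $(\tau',d')$.

(b) The policy $\rho^o$ honors $\tau\cdot o$, and it belongs to $\cW(\post(B,\gamma,o))$ by \eqref{eq:res}. By (a), the last frame remains sound if it survives. The same argument applies to each earlier frame.

(c) Validity was shown in (b). Let $u\in\Sigma_o^*$. If the last frame survives every symbol of $ou$, repeated use of (a) gives $\gamma((\tau\varphi)\cdot ou)=\gamma_\rho(ou)$. Otherwise $(\tau\varphi)\cdot ou=\tau\cdot ou$. The decision of this stack is contained in $\gamma_\rho(ou)$, because $\rho$ honors $\tau$.
\end{pf}

\subsection{Supervisor Construction}

Assume that NRCP-CA is solvable. The state of our supervisor after observing $t$ is a pair $(\tau_t,B_t)$. Initially, $\tau_\varepsilon$ is empty and $B_\varepsilon=\{q_0\}$. Its decisions and updates are
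\begin{equation}\label{eq:sup}
\begin{aligned}
\varphi_t&=\new(\tau_t,B_t),\qquad &\gamma^*(t)&=\gamma(\varphi_t),\\
\tau_{to}&=(\tau_t\varphi_t)\cdot o, &B_{to}&=\post(B_t,\gamma^*(t),o).
\end{aligned}
\end{equation}
The command issued is $\cS^*(t)=\gamma^*(t)\cup\Sigma_{uc}\cup\Sigma_c^a$.

\begin{theorem}\label{th:max}
If NRCP-CA is solvable, then $\cS^*$ is a maximally permissive solution. It has at most $2^{O(n^2\log n)}$ states and can be computed in time $2^{O(n^3\log n)}$.
\end{theorem}

\begin{pf}
\emph{Step 1: The construction is well defined.}
We claim that $\tau_t$ is sound and is honored by some policy in $\cW(B_t)$. For $t=\varepsilon$, this follows from Lemma~\ref{le:policy}(b). If it holds at $t$, then $\varphi_t$ exists and $\tau_t\varphi_t$ is sound by Lemma~\ref{le:new}. It then holds at $to$ by Lemma~\ref{le:step}.

Write the frames of $\tau_t\varphi_t$ as $(B_t^i,d_t^i,(\gamma_t^i,f_t^i))$ for $i=1,\dots,h_t$, and put $B_t^0=\gamma_t^0=\emptyset$. Then
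\begin{equation}\label{eq:nest}
\gamma_t^1\subseteq\dots\subseteq\gamma_t^{h_t}=\gamma^*(t),\qquad B_t^1\subseteq\dots\subseteq B_t^{h_t}=B_t.
\end{equation}
The first chain follows from soundness. In the second, all inclusions but the last hold because $\tau_t$ is a stack. The last follows by induction on $|t|$ from the monotonicity of $\post$.

\emph{Step 2: $\cS^*$ is a solution.}
Under the decisions $\gamma^*$, a configuration $(v,t)$ is reachable from $(q_0,\varepsilon)$ exactly when $v\in\cl(B_t,\gamma^*(t))$. Define its \emph{level} as the least $i$ with $v\in\cl(B_t^i,\gamma_t^i)$.

Let $\rho^*$ have decisions $\gamma^*$ and the following plans. At a reachable $(q,t)$ of level $i$, the plan chooses $f_t^i(q)$. Elsewhere it is arbitrary. We prove that $\rho^*\in\cW(\{q_0\})$.

Conditions (V1), (V2), and (V5) at $t$ depend only on $B_t$ and $\gamma^*(t)$. They hold because $\varphi_t$ is sound. At a configuration of level $i$, condition (V3) follows from the soundness of frame $i$ and from $\gamma_t^i\subseteq\gamma^*(t)$.

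For (V4), consider a guided move from a configuration $(v,t)$ of level $i$. A guided plant move uses an event of $\gamma_t^i\cup\Sigma_{uc}$. Thus guided plant moves and return moves stay in $\cl(B_t^i,\gamma_t^i)$ and do not increase the level.

Now consider a report move to $(v',to)$. Put $C^l=\post(B_t^l,\gamma_t^l,o)$, so that $v'\in C^i$. Let $j$ be the number of frames of $\tau_t\varphi_t$ that survive $o$. Then $h_{to}=j+1$, and $B_{to}^l=C^l$ for $l\le j$. There are three cases.

\emph{Case 1:} $i\le j$. Frame $i$ survives, and the new level is at most $i$.

\emph{Case 2:} $i=j+1$. Frame $j+1$ does not survive although all earlier frames do. By \eqref{eq:succ}, $C^j\subsetneq C^{j+1}$ fails. By \eqref{eq:nest}, $C^j\subseteq C^{j+1}$. Hence $v'\in C^{j+1}=C^j$. Since $C^0=\emptyset$, we have $j\ge1$, and the new level is at most $j<i$.

\emph{Case 3:} $i>j+1$. The new level is at most $h_{to}=j+1<i$.

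The level therefore never increases along a guided path, and it strictly decreases whenever the frame in use fails to survive. On an infinite guided path, the level has a constant value $i$ from some configuration $(v,t)$ on. From then on, frame $i$ survives every report move.

Let $\rho\in\cW(B_t^i)$ be the policy of frame $i$ at $t$, over the frames preceding it. By Lemma~\ref{le:step}(a), the label of this frame at each later observation $tu$ on the path is $\rho(u)$. After deleting the prefix $t$ from the observations, the rest of the path is a guided path of $\rho$. It starts at a configuration reachable from $B_t^i$. By (V4) for $\rho$, it has finitely many plant moves.

Thus $\rho^*\in\cW(\{q_0\})$. By Lemma~\ref{le:policy}(a), $\cS^*$ is a solution and $\gamma_{\cS^*}=\gamma^*$.

\emph{Step 3: All commitments are kept.}
By \eqref{eq:prefix} and induction on $|u|$, the stack $\tau_t\cdot u$ is a prefix of $\tau_{tu}$. Together with \eqref{eq:nest}, this gives
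\begin{equation}\label{eq:keep}
\gamma(\tau_t\cdot u)\subseteq\gamma^*(tu)\qquad\text{for all }t,u\in\Sigma_o^*.
\end{equation}

\emph{Step 4: $\cS^*$ is maximally permissive.}
Let $\cS$ be a solution with $L(\cS^*_\cA/G)\subseteq L(\cS_\cA/G)$ for all $\cA$. Then $\gamma^*(t)=\gamma_{\cS^*}(t)\subseteq\gamma_\cS(t)$ for all $t$. By Lemma~\ref{le:policy}(b), there is $\rho\in\cW(\{q_0\})$ with $\gamma_\rho=\gamma_\cS$.

Suppose that $\gamma^*(t)\subsetneq\gamma_\rho(t)$ for some $t$, and take a shortest such $t$. The two decisions agree at all proper prefixes of $t$, so \eqref{eq:res} gives $\rho^t\in\cW(B_t)$. By \eqref{eq:keep}, $\rho^t$ honors $\tau_t$. Its first decision strictly contains that of $\new(\tau_t,B_t)$, contrary to Lemma~\ref{le:new}. Hence $\gamma_\cS=\gamma^*$.

Now let $s\sigma\in L(\cS_\cA/G)$ and $t=P_\cA(s)$. Then $\sigma\in\gamma_\cS(t)\cup\Sigma_{uc}\cup\Sigma_c^a=\cS^*(t)$. Also, $\sigma\in\beta^+(s)$ or $\sigma\notin\beta^-(s)$. Thus $s\in L(\cS^*_\cA/G)$ implies $s\sigma\in L(\cS^*_\cA/G)$. By induction, $L(\cS_\cA/G)\subseteq L(\cS^*_\cA/G)$.

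\emph{Step 5: Complexity.}
There are $2^{O(n\log n)}$ frames, and hence $2^{O(n^2\log n)}$ pairs $(\tau,B)$. Each of the $n+1$ games has $2^{O(n^2\log n)}$ positions and $O(n)$ priorities. Solving them in order and tabulating \eqref{eq:sup} takes time $2^{O(n^3\log n)}$.
\end{pf}

\section{Limits of Synthesis Based on Small and Large Languages}

\subsection{Guaranteeing a Task by the Small Language}

In NRCP-CA, the route to a marked state may depend on the attacker. A marked string in the small language is a single route that works against all attackers. This exchange of quantifiers leads to an undecidable problem.

\begin{theorem}\label{th:small}
There are a fixed plant $G$ and a fixed regular closed language $K_a$, with $\Sigma_o=\Sigma$, $|\Sigma_c|=1$, and $\Sigma_c^a=\emptyset$, for which the following problem is undecidable. Given finite attack languages, each containing the true event, is there a safe supervisor $\cS$ with
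$$L_r(\cS^a/G)\cap L_m(G)\neq\emptyset\,?$$
The problem remains undecidable if $\cS$ must be finite-state, or must satisfy $L_a(\cS^a/G)\subseteq K_a$, or both.
\end{theorem}

\begin{pf}
We reduce from Post's correspondence problem. There are fixed finite alphabets $I$ and $\Gamma$ for which it is undecidable, given nonerasing morphisms $g,h:I^*\to\Gamma^*$, whether $g(w)=h(w)$ for some $w\in I^+$. This follows by applying the reduction in \cite[Sec.~5.2]{Sipser} to a universal Turing machine. The use of a separator on the left or the right of each letter, which appears below, is also taken from that reduction.

Let $Z=(\Gamma\cup\{-\})^2$, where $-$ is a gap symbol. We view $z\in Z^*$ as a table with two rows. Let $\up(z)$ and $\low(z)$ be its rows with the gaps deleted. Let $R$ consist of the tables of the following two kinds:
\begin{enumerate}
\item those with no gap and with a column containing two different letters;
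\item those in which exactly one of the rows contains gaps.
\end{enumerate}
The language $R$ is regular, and $z\in R$ implies $\up(z)\neq\low(z)$.

Take $\Sigma=I\cup Z\cup\{b,c,e,\star\}$ and $\Sigma_c=\{c\}$. For $z=z_1\cdots z_k$, put
$$\ell(z)=\star z_1\cdots\star z_k,\qquad r(z)=z_1\star\cdots z_k\star,\qquad \hat z=\ell(z)\star=\star\, r(z).$$
Define
$$L_m(G)=bI^+ec,\qquad E=\{\hat zcc:z\in R\},\qquad L(G)=\overline{L_m(G)\cup E},\qquad K_a=L(G)-E.$$
These languages do not depend on $g$ and $h$.

Let $m$ be the greatest length of a word $g(i)$ or $h(i)$. The attackable events are $b$, $e$, and the letters $i\in I$, with
\begin{align*}
A_b&=\{b,\varepsilon,\star\},\qquad A_e=\{e,\star,c\},\\
A_i&=\{i\}\cup\{\ell(z):|z|\le m,\ \up(z)=g(i)\}\cup\{r(z):|z|\le m,\ \low(z)=h(i)\}.
\end{align*}
We claim that, for $w\in I^+$,
\begin{equation}\label{eq:pcp}
g(w)\neq h(w)\ \Leftrightarrow\ (\exists z\in R)\ \{\hat z,\hat zc\}\subseteq\Phi^\pi(bwe).
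\end{equation}

($\Leftarrow$) Neither observation contains $b$, $e$, or a letter of $I$. Hence every letter of $w$ is reported as a nonempty block of even length.

In $\hat z$, the report of $e$ is $\star$, and the remaining string $\ell(z)$ has even length. So the report of $b$ is $\varepsilon$. Every block then begins with $\star$ and is of type $\ell$. Thus $\up(z)=g(w)$.

In $\hat zc$, the report of $e$ is $c$, and the remaining string $\star\,r(z)$ has odd length. So the report of $b$ is $\star$. Every block then begins with a letter of $Z$ and is of type $r$. Thus $\low(z)=h(w)$. Since $z\in R$, we obtain $g(w)\neq h(w)$.

($\Rightarrow$) Let $M=\max\{|g(w)|,|h(w)|\}$, so that $M\le m|w|$. Pad the successive factors $g(i)$ of $g(w)$ with gaps, each to length at most $m$, so that the total length is $M$. Do the same for $h(w)$, and use the two results as the rows of $z$.

If $|g(w)|=|h(w)|$, there are no gaps and some column has two different letters. Otherwise exactly one row has gaps. Hence $z\in R$. Cutting $z$ along the factors of its upper row gives $\hat z\in\Phi^\pi(bwe)$. Cutting it along those of its lower row gives $\hat zc\in\Phi^\pi(bwe)$. This proves \eqref{eq:pcp}.

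Strings of $E$ contain no attackable event. Therefore, if $c$ is enabled at both $\hat z$ and $\hat zc$, the illegal string $\hat zcc$ is generated under every attacker. Otherwise this string is not even in the large language.

If $g(w)=h(w)$, enable $c$ exactly at the observations in the finite set $\Phi^\pi(bwe)$. This supervisor is finite-state, and its small language contains $bwec$. By \eqref{eq:pcp}, its large language is contained in $K_a$.

Conversely, suppose that a safe supervisor has $bwec$ in its small language. It enables $c$ throughout $\Phi^\pi(bwe)$. Safety and \eqref{eq:pcp} give $g(w)=h(w)$.
\end{pf}

The same construction shows that Theorem~\ref{th:max} would fail if supervisors were compared by their small languages.

\begin{proposition}\label{pr:mem}
There is an instance of NRCP-CA, with finite attack languages and one attackable controllable event, in which some solution has a small language that is maximal among those of all solutions, but no finite-state solution does.
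\end{proposition}

\begin{pf}
Let $\Sigma=\{a,b,c,e,x,z,\star\}$, $\Sigma_c=\{c,x\}$, and $\Sigma_c^a=\{x\}$. Only $x$ is unobservable. Put $y_k=(\star z)^k\star$ and $E=\{xy_kcc:k\ge1\}$. Let $L(G)=\overline{ba^+ec\cup E}$, $K_a=L(G)-E$, and $K_r=\{\varepsilon\}$. All states are marked, so the solutions are the safe supervisors.

Keep $A_b$ and $A_e$ as above, and put $A_a=\{a,\ \star z,\ z\star z\star\}$. The parity argument used for \eqref{eq:pcp} gives
$$y_k\in\Phi^\pi(ba^je)\Leftrightarrow k=j,\qquad y_kc\in\Phi^\pi(ba^je)\Leftrightarrow k=2j.$$

No small language contains $x$. Hence each small language has the form $\overline{ba^+e}\cup\{ba^jec:j\in J\}$ for a set $J$ of positive integers. If $j,2j\in J$, then some attacker generates $xy_{2j}cc$. If $J$ has no such pair, then enabling $c$ exactly on $\bigcup_{j\in J}\Phi^\pi(ba^je)$ is safe. This supervisor yields exactly $J$, since the truthful observation $ba^je$ determines $j$.

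The achievable sets $J$ are thus those with no pair $\{j,2j\}$. The set of integers $4^ik$ with $i\ge0$ and $k$ odd is a maximal one.

For a finite-state supervisor, the set of states reached on $A_bA_a^j$ is an ultimately periodic function of $j$. Hence $J$ is ultimately periodic. Choose a multiple $p$ of the period that lies beyond the initial segment. Then $p$, $2p$, and $4p$ are all in $J$ or all outside $J$. Safety excludes the first case. In the second, $J\cup\{2p\}$ is a larger achievable set.
\end{pf}

\subsection{Large Languages and Deterministic Supervisors}

We now turn to safety in the sense of \cite{ZSL} and to deterministic supervisors in the sense of \cite{LWCY}.

\begin{theorem}\label{th:large}
Given $G$, a regular closed language $K_a$, and finite attack languages, it is undecidable whether there is a supervisor $\cS$ such that
\begin{enumerate}
\item[(a)] $L_r(\cS^a/G)=L_a(\cS^a/G)\subseteq K_a$, and this language is nonblocking.
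\end{enumerate}
It is also undecidable whether there is a supervisor $\cS$ such that
\begin{enumerate}
\item[(b)] $L_a(\cS^a/G)\subseteq K_a$, and $L(\cS_\cA/G)$ is nonblocking for every $\cA$.
\end{enumerate}
Both statements hold even if $\Sigma_c^a=\emptyset$ and each string of $L(G)$ contains at most one attackable event.
\end{theorem}

\begin{pf}
There is a monoid with a finite set $\Gamma$ of generators and finitely many relations $u_j=v_j$, $j\in J$, whose word problem is undecidable \cite{Post}. Write $\equiv$ for equality in this monoid. Let $x,y\in\Gamma^*$ be distinct words.

Take the events $\Gamma\cup J\cup\{\#,c_0,c_1\}$. The events $c_0$ and $c_1$ are controllable and unobservable. All others are uncontrollable and observable. Let $L(G)$ be the prefix closure of
$$(\Gamma^*-\{y\})\#c_0\ \cup\ (\Gamma^*-\{x\})\#c_1\ \cup\ \Gamma^*J\,\Gamma^*\#c_0c_1.$$
Put $L_m(G)=L(G)-\Gamma^*\#$. The illegal strings are those ending in $c_0c_1$. Only the events $j\in J$ are attackable, with $A_j=\{j,u_j,v_j\}$.

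By Proposition~\ref{pr:bounds}, (a) implies (b). It therefore suffices to prove that (a) is achievable if $x\not\equiv y$, and that (b) is achievable only if $x\not\equiv y$.

(IF) Assume $x\not\equiv y$. On an observation $t\#$, replace each $j$ in $t$ by $u_j$. If the result is equivalent to $x$, enable $c_0$ and disable $c_1$. Otherwise enable $c_1$ and disable $c_0$. At all other observations, disable both.

All observations of a given plant string lead to the same decision. Hence the small and large languages coincide, and they contain no string ending in $c_0c_1$. Consider an unmarked string $w\#$, where $w\in\Gamma^*$. If $w\equiv x$, then $w\neq y$, so $c_0$ is possible and enabled. If $w\not\equiv x$, then $w\neq x$, so $c_1$ is possible and enabled. Thus (a) holds.

(ONLY IF) Let $\cS$ satisfy (b). Each string $w\#$ with $w\in\Gamma^*$ is generated, unmarked, and observed faithfully. By nonblocking, $\cS(w\#)$ contains $c_0$ or $c_1$. In particular, $c_0\in\cS(x\#)$ and $c_1\in\cS(y\#)$, since these are the only events possible after $x\#$ and $y\#$, respectively.

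Let $w$ and $w'$ differ by one application of a relation, in either direction. There is then a string $s\in\Gamma^*J\,\Gamma^*\#$ with
$$w\#,\ w'\#\in\Phi^\pi(s)=\Phi^\pi(sc_0).$$
If $c_0\in\cS(w\#)$, then $c_1\notin\cS(w'\#)$, because otherwise $sc_0c_1\in L_a(\cS^a/G)$. It follows that $c_0\in\cS(w'\#)$.

A derivation of $y$ from $x$ has at least one step. Applying this argument to each of its steps would give $c_1\notin\cS(y\#)$, which is false. Hence $x\not\equiv y$.
\end{pf}

In this plant, a supervisor that never enables $c_0$ and $c_1$ together is safe under every attacker. Its large language may still contain $sc_0c_1$, because the large language allows the observation to change from $w\#$ to $w'\#$ between the two events. The undecidability of (b) thus comes from behavior that no attacker can produce.

\section{Conclusion}

We have studied how to keep a DES safe and able to complete its tasks under joint sensor-actuator attacks with regular attack languages. The results are as follows. (1) Solvability of the nonblocking range problem, stated for every attacker, is EXPTIME-complete. (2) Every solvable instance has a finite-state maximally permissive solution, which can be computed in exponential time. (3) Whether a safe supervisor can have a marked string in its small language is undecidable, and a maximal small language may require infinite memory. (4) Nonblocking synthesis is undecidable if safety is measured by the large language or if the supervisor must be deterministic.

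Our attackers may use the full history of the plant. A natural next question is whether maximally permissive solutions can be computed against attackers that observe only part of it.

\end{document}
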